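\documentclass[10pt, a4paper]{article}

\usepackage{a4}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{cite}

\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the Gittins index in singular stochastic control: a short proof via an exchange argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Sexton \cite{Sexton}: if a convex monotone control problem has an optimal control, then that control is the running supremum of the positive part of a Gittins index. The running cost is strictly convex, with a derivative that is bounded at each fixed level of the control. Interventions are paid for at the current value of a non-negative c\`adl\`ag process with square-integrable supremum. In Section 2 a single perturbation, which moves a thin layer of the optimal control to another stopping time, gives the first order conditions. One comparison of signs then gives both assertions of the theorem. Neither a representation theorem nor an existence theorem for optimal stopping times is needed, and admissibility of the index control becomes a conclusion. In Section 3 we fix versions of the value processes and show that the existence of an optimal control cannot be dropped from the hypotheses.
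\end{abstract}

\section{Introduction}
\label{section intro}

We consider the singular control problem
\begin{equation}
\inf_{\theta\in\A}J(\theta),\qquad
J(\theta)=E\left[\int_0^\infty c(t,X_t,\theta_t)e^{-rt}\,dt+\int_{[0,\infty)}k_te^{-rt}\,d\theta_t\right],
\label{problem}
\end{equation}
in which $\theta$ is increasing, $c$ is strictly convex in its last argument, and the processes $X$ and $k$ are exogenous. To each level $l$ of the control belongs a stopping problem, that of choosing when to buy the marginal unit at level $l$. The Gittins index $l_t$ is the highest level for which it is best to buy at once at time $t$. Theorem 9 of Sexton \cite{Sexton} starts from an optimal control $\theta^*$ and makes two assertions. The first is an identity between the value of the stopping problem at level $\theta^*_t$ and the adjoint process of $\theta^*$. The second is that $\sup_{s\le t}l_s\vee0$ is an optimal control, provided it is admissible.

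The proof in \cite{Sexton} passes from a G\^ateaux derivative to a variational inequality and then to a maximum principle. It next introduces a second family of Snell envelopes and compares three families of stopping times in six steps. Two other approaches to such results are known to us. One constructs the control from the representation theorem of Bank and El Karoui \cite{BEK}; see \cite{Bank}, \cite{RS}, \cite{CF} and, for a very general version, \cite{BB}. There the main work is done by the representation theorem, which asks for a marginal cost ranging over the whole real line and for semicontinuity of $k$ in expectation. The other integrates the stopping problems over $l$. It is due to El Karoui and Karatzas \cite{EKK} and Baldursson and Karatzas \cite{BK}, and remains in use (see \cite[Theorem 4.1]{FS}). It is the shortest earlier route we know to the second assertion. However, it rests on the theorem that first entrance times into stopping regions are optimal, which can fail when $k$ is only c\`adl\`ag, and it leaves the first assertion to a separate argument.

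Our proof, which leads to Theorem \ref{theorem main}, has two steps. We remove from $\theta^*$ the layer between the heights $l$ and $l+\varepsilon$ and buy it at an arbitrary stopping time instead. This cannot lower the cost, and the resulting inequality contains both first order conditions. We then observe that the sum of the stopping value and the adjoint process, as a function of $l$, changes sign exactly at $l=\theta_t^*$. Both assertions can be read off from this. The argument uses no martingale property of Snell envelopes, no theorem on optimal stopping times and no integration over levels. It also shows that the index control is automatically admissible.

Several ideas are borrowed. Modifying a control at a stopping time in order to compare control with stopping goes back to Karatzas and Shreve \cite{KS}. The first order conditions themselves are well known; see \cite{BR}, \cite{Steg} and \cite[Theorem 6]{Sexton}. Li and \v{Z}itkovi\'c \cite[Theorem 2.18]{LZ} observed, for a deterministic continuous price, that these conditions make the first intervention time an optimal stopping time. The comparison of marginal costs up to a level passage time appears in the uniqueness argument of \cite[Theorem 1]{BEK}, in the level crossing principle of \cite{BF}, and in Steps 1 and 3 of Sexton's proof. What we add is the reduction of the whole theorem to one perturbation and one sign test.

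The remainder of this section sets out the assumptions. Section \ref{section max} contains the proof. Section \ref{section stopping} constructs the versions needed to give the statement a pathwise meaning, and examines what happens when no optimal control is known to exist.

Let $(\Omega,\F,(\F_t)_{t\ge0},P)$ satisfy the usual conditions, let $X$ be a real adapted c\`adl\`ag process, and fix $r>0$. Stopping times may take the value $\infty$.

\begin{definition}
The set $\A$ of singular controls consists of the adapted, non-decreasing c\`adl\`ag processes $\theta$ with $\theta_{0-}=0$ for which
\begin{equation}
\int_{[0,\infty)}e^{-rt}\,d\theta_t=\int_0^\infty re^{-rt}\theta_t\,dt\ \in L^2(P). \label{admissible}
\end{equation}
\end{definition}

\noindent
\textbf{Assumptions}.
\begin{enumerate}
\item[1)] The process $k$ is non-negative, adapted and c\`adl\`ag, and $\sup_{t\ge 0}k_t\in L^2(P)$.
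\item[2)] The function $c:\mathbb{R}_+\times\mathbb{R}\times\mathbb{R}\to\mathbb{R}$ is Borel. Its derivative $c_\theta(t,x,l)$ in the last variable exists and is continuous and strictly increasing in $l$. For each fixed $l$ it is bounded in $(t,x)$.
\item[3)] The cost $J(0)$ of never intervening is finite.
\end{enumerate}

These are implied by Assumptions 1--4 of \cite{Sexton}. Indeed, those make $J$ finite at some constant control $y$, and $c(t,x,y)-c(t,x,0)$ is bounded. We absorb the discount factor by writing
\begin{equation*}
K_t=e^{-rt}k_t,\qquad K_\infty=0,\qquad g_t(l)=e^{-rt}c_\theta(t,X_t,l).
\end{equation*}
Each $g(l)$ is $P\otimes dt$-integrable, and
\begin{equation}
J(\theta)=J(0)+E\left[\int_{[0,\infty)}K_t\,d\theta_t+\int_0^\infty\!\int_0^{\theta_t}g_t(y)\,dy\,dt\right].
\label{cost}
\end{equation}
The first integral has finite mean by the Cauchy--Schwarz inequality. The $dy$-integral is at least $g_t(0)\theta_t$, which is integrable by (\ref{admissible}). Hence $J$ takes values in $(-\infty,\infty]$ and is finite at any optimal control.

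\begin{remark}
\label{remark convention}
Display (3) of \cite{Sexton} has $k_{t-}$ in place of $k_t$. We follow display (1) of that paper, which has $k_t$ and agrees with its G\^ateaux derivative and its stopping problems. The choice is immaterial when $k$ is continuous. In general it is forced: Example \ref{example} shows that the theorem would be false with $k_{t-}$ in $J$.
\end{remark}

\section{Maximum principle}
\label{section max}

Throughout this section $\theta^*\in\A$ is an optimal control. Its level passage times are
\begin{equation*}
T_l=\inf\{t\ge0\,\vert\,\theta^*_t>l\},\qquad l\ge0 .
\end{equation*}
Thus $\theta^*\le l$ before $T_l$, $\theta^*>l$ after $T_l$, and $\theta^*_{T_l}\ge l$ if $T_l<\infty$. The adjoint process $p^{\theta^*}$ and the discounted marginal cost of intervention $D$ are given by
\begin{equation}
e^{-rt}p^{\theta^*}_t=Q_t=E\left[\left.\int_t^\infty g_s(\theta^*_s)\,ds\,\right\vert\F_t\right],
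\qquad D_t=K_t+Q_t. \label{adjoint}
\end{equation}
We take c\`adl\`ag versions and put $Q_\infty=D_\infty=0$. The integrability needed in (\ref{adjoint}) is obvious when $c_\theta$ is bounded, and in general it is part of the next result.

\begin{proposition}
\label{proposition exchange}
If $\theta^*\in\A$ is optimal, then $g(\theta^*)$ is $P\otimes dt$-integrable and
\begin{equation}
D_t\ge0\ \text{ for all }t\ge0,\text{ a.s.},\qquad\quad D_{T_l}=0\ \text{ a.s., for each }l\ge0.
\label{foc}
\end{equation}
\end{proposition}

\begin{proof}
Fix $l\ge0$, a stopping time $\sigma$ and $\varepsilon\in(0,1]$. Move the layer of $\theta^*$ between $l$ and $l+\varepsilon$ to the time $\sigma$, that is, put
\begin{equation*}
h_t=\frac{(\theta^*_t-l)^+}{\varepsilon}\wedge1,\qquad
\eta_t=\theta^*_t-\varepsilon h_t+\varepsilon\I_{[t\ge\sigma]} .
\end{equation*}
The process $\theta^*-\varepsilon h=\theta^*\wedge l+(\theta^*-l-\varepsilon)^+$ is non-negative and non-decreasing, and $\eta\le\theta^*+1$. So $\eta\in\A$, and by (\ref{cost})
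\begin{equation*}
0\le\frac{J(\eta)-J(\theta^*)}{\varepsilon}
=E\left[K_\sigma-\int_{[0,\infty)}K_t\,dh_t+\int_0^\infty\frac1\varepsilon\int_{\theta^*_t}^{\eta_t}g_t(y)\,dy\,dt\right].
\end{equation*}
Let $\varepsilon\downarrow0$. We have $h_t=0$ for $t<T_l$, while for each $t>T_l$ eventually $h_t=1$. Since $K$ is right-continuous, $\int K\,dh\to K_{T_l}$, with domination by $\sup_tk_t$. The $dt$-integrand tends to $(\I_{[t\ge\sigma]}-\I_{[t\ge T_l]})g_t(\theta^*_t)$ for $t\ne T_l$. It is at most $|g_t(0)|+|g_t(l+1)|$, because $|\eta_t-\theta^*_t|\le\varepsilon$, $\eta_t\geq 0$, and $\eta_t>\theta^*_t$ forces $\eta_t\le l+1$. Fatou's lemma therefore gives
\begin{equation}
0\le E\left[K_\sigma-K_{T_l}+\int_0^\infty\big(\I_{[t\ge\sigma]}-\I_{[t\ge T_l]}\big)g_t(\theta^*_t)\,dt\right].
\label{exchange}
\end{equation}
For $l=0$ and $\sigma=\infty$ this yields $E\int_{T_0}^\infty g_t(\theta^*_t)\,dt\le0$. As $g(\theta^*)\ge g(0)$, with equality before $T_0$, the process $g(\theta^*)$ is integrable. Now (\ref{exchange}) reads
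\begin{equation*}
E[D_{T_l}]\le E[D_\sigma]\qquad\text{for all $l\ge0$ and all stopping times $\sigma$.}
\end{equation*}
As $l\to\infty$ we have $T_l\to\infty$, so $E[D_{T_l}]=E[K_{T_l}+\int_{T_l}^\infty g_t(\theta^*_t)\,dt]\to0$. Hence $E[D_\sigma]\ge0$. Taking $\sigma=t$ on $\{D_t<0\}$ and $\sigma=\infty$ elsewhere shows that $D_t\ge0$ a.s., and by right-continuity this holds for all $t$ at once. Finally $\sigma=\infty$ gives $E[D_{T_l}]\le0$, so $D_{T_l}=0$.
\end{proof}

We turn to the stopping problems. For $l\in\mathbb{R}$ and a finite stopping time $\tau$ let
\begin{align}
e^{-r\tau}u(\tau;l)=U(\tau;l)&=\essinf_{\sigma\ge\tau}E\left[\left.K_\sigma-\int_\tau^\sigma g_s(l)\,ds\,\right\vert\F_\tau\right],\label{family}\\
e^{-r\tau}S(\theta^*)_\tau&=\essinf_{\sigma\ge\tau}E\left[\left.D_\sigma\,\right\vert\F_\tau\right].\label{snell}
\end{align}
Allowing only finite $\sigma$ gives the same values, as one sees by using $\sigma\wedge(\tau+n)$. We work with the usual version of $U$, which is adapted and right-continuous in $t$, and continuous and non-increasing in $l$. Its construction does not involve the control problem and is given in Proposition \ref{proposition version}. The Gittins index and the index control are
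\begin{equation*}
l_t=\sup\{l\in\mathbb{R}\,\vert\,u(t;l)=k_t\},\qquad
\widehat\theta_t=\sup_{0\le s\le t}l_s\vee0,
\end{equation*}
with $\sup\emptyset=-\infty$. To pass from stopping times to paths we use a standard consequence of the section theorem \cite[IV.86]{DM}: two optional processes that agree a.s.\ at every bounded stopping time are indistinguishable.

The following theorem contains \cite[Theorem 9]{Sexton}.

\begin{theorem}
\label{theorem main}
Let Assumptions 1--3 hold and let $\theta^*\in\A$ be optimal for (\ref{problem}). Then almost surely, for all $t\ge0$,
\begin{equation}
S(\theta^*)_t=u(t;\theta^*_t)+p^{\theta^*}_t=0
\qquad\text{and}\qquad
\widehat\theta_t=\theta^*_t. \label{conclusion}
\end{equation}
In particular $\widehat\theta$ belongs to $\A$ and is the unique optimal control.
\end{theorem}

\begin{proof}
We claim that almost surely, for all $t\ge0$ and all rational $l$,
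\begin{equation}
U(t;l)+Q_t\ge0\quad\Longleftrightarrow\quad l\le\theta^*_t. \label{sign}
\end{equation}
The indicators of the two sides are optional, so it is enough to check this for a fixed $l$ at a bounded stopping time $\tau$. Adding $Q_\tau=E[Q_\sigma+\int_\tau^\sigma g_s(\theta^*_s)\,ds\,\vert\,\F_\tau]$ to (\ref{family}) gives
\begin{equation*}
U(\tau;l)+Q_\tau=\essinf_{\sigma\ge\tau}E\left[\left.D_\sigma+\int_\tau^\sigma\big(g_s(\theta^*_s)-g_s(l)\big)\,ds\,\right\vert\F_\tau\right].
\end{equation*}
On $\{l\le\theta^*_\tau\}$ both terms are non-negative for every $\sigma$. On $\{l>\theta^*_\tau\}$ the choice $\sigma=T_l\vee\tau$ equals $T_l$, so $D_\sigma=0$ by (\ref{foc}). The integral is then strictly negative, since $\theta^*\le l$ before $T_l$ and, by right-continuity, $\theta^*<l$ for a while after $\tau$. Both events lie in $\F_\tau$, so (\ref{sign}) follows.

Since $D\ge0=D_\infty$, we have $S(\theta^*)=0$. Now fix a path on which (\ref{foc}) and (\ref{sign}) hold at all rational levels. Letting $l\to\theta^*_t$ from both sides in (\ref{sign}) gives
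\begin{equation}
U(t;\theta^*_t)+Q_t=0\qquad\text{for all }t\ge0, \label{zero}
\end{equation}
which proves the first assertion in (\ref{conclusion}).

If $U(t;l)=K_t$, then every rational $q<l$ satisfies $U(t;q)+Q_t\ge D_t\ge0$, so $q\le\theta^*_t$ by (\ref{sign}). Thus $l_t\le\theta^*_t$ for all $t$, and hence $\widehat\theta\le\theta^*$. Conversely, let $q$ be rational with $0\le q<\theta^*_t$, and put $s=T_q\le t$. Since $D_s=0$, (\ref{zero}) gives $U(s;\theta^*_s)=K_s$. So $\widehat\theta_t\ge l_s\ge\theta^*_s\ge q$. Together with $\widehat\theta\geq 0$ this shows that $\widehat\theta\ge\theta^*$.
\end{proof}

\section{Associated optimal stopping problems}
\label{section stopping}

The definition of $\widehat\theta$ involves uncountably many essential infima, so any proof of Theorem \ref{theorem main} presupposes a choice of versions. The choice is implicit in \cite{Sexton}, and is made under different hypotheses in \cite[Lemma 4.12]{BEK}. We include a construction for completeness. It uses only the existence of a right-continuous Snell envelope: if $Y$ is adapted and c\`adl\`ag, $Y_\infty=\lim_{t\to\infty}Y_t$ exists and $E\sup_t|Y_t|<\infty$, then some adapted right-continuous process equals $\essinf_{\sigma\ge\tau}E[Y_\sigma\,\vert\,\F_\tau]$ at each stopping time $\tau$. See \cite[Chapter II]{EK} or \cite[Theorem D.7]{KSFin}, applied to the non-negative reward $E[\sup_s|Y_s|\,\vert\,\F_t]-Y_t$.

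\begin{proposition}
\label{proposition version}
Under Assumptions 1 and 2 there is a field $U(t;l)$, adapted and right-continuous in $t$ and continuous and non-increasing in $l$, which satisfies (\ref{family}) a.s.\ for each $l\in\mathbb{R}$ and each finite stopping time $\tau$.
\end{proposition}

\begin{proof}
For rational $l$, apply the result just quoted to $Y_t=K_t-\int_0^tg_s(l)\,ds$ and add $\int_0^tg_s(l)\,ds$. Fix $N\in\mathbb{N}$. Let $w_n$ be the supremum of $\int_0^\infty(g_s(l')-g_s(l))\,ds$ over $-N\le l\le l'\le N$ with $l'-l\le1/n$. By Assumption 2 the $w_n$ are bounded and decrease to $0$. By Doob's inequality the c\`adl\`ag martingales $M^n_t=E[w_n\,\vert\,\F_t]$ decrease to $0$ uniformly in $t$, a.s. For $l,l'$ as above, comparing payoffs at the same $\sigma$ shows that the essential infima in (\ref{family}) satisfy
\begin{equation*}
0\le U(\tau;l)-U(\tau;l')\le M^n_\tau\qquad\text{a.s.}
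\end{equation*}
For rational $l,l'$ this holds at all times simultaneously, by right-continuity. Hence $U$ extends by continuity to real $l$, uniformly in $t$. The extension has the stated path properties, and the same estimate shows that it satisfies (\ref{family}).
\end{proof}

Theorem \ref{theorem main}, like the proof in \cite{Sexton}, starts from an optimal control. One may instead wish to verify that $\widehat\theta$ is optimal without knowing that an optimal control exists. This can be done when the first entrance times $\rho_l=\inf\{t\ge0\,\vert\,u(t;l)=k_t\}$ are optimal. That property is used without further hypotheses in \cite{Sexton}, and it does hold if $k$ is continuous or, more generally, quasi-left-continuous \cite[Chapter II]{EK}. The argument is that of \cite{EKK} and \cite{BK}, and it plays no part in the proof of Theorem \ref{theorem main}.

\begin{proposition}
\label{proposition verification}
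Let Assumptions 1--3 hold. If $\widehat\theta\in\A$ and $\rho_l$ attains $U(0;l)$ for every $l>0$, then $\widehat\theta$ is optimal for (\ref{problem}).
\end{proposition}

\begin{proof}
Put $Z^l_t=K_t+\int_t^\infty g_s(l)\,ds$, so that $\rho_l$ minimises $E[Z^l_\sigma]$ over $\sigma$. Write $T_l(\theta)$ for the level passage times of $\theta\in\A$. Substituting $\int K\,d\theta=\int_0^\infty K_{T_l(\theta)}\,dl$ in (\ref{cost}) and using Fubini's theorem, which applies since $g(l)\ge g(0)$ for $l\ge 0$, we get
\begin{equation}
J(\theta)=J(0)+\int_0^\infty E\big[Z^l_{T_l(\theta)}\big]\,dl. \label{layers}
\end{equation}
As $U\le K$ and $U$ is non-increasing in $l$, the definition of $\widehat\theta$ gives $\rho_l\le T_l(\widehat\theta)\le\rho_{l'}$ for $0<l<l'$. So $T_l(\widehat\theta)=\rho_l$ a.s.\ at each continuity point of the monotone function $l\mapsto E[e^{-\rho_l}]$. Thus $\widehat\theta$ minimises the integrand in (\ref{layers}) for all but countably many $l$.
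\end{proof}

Our last example shows that $\widehat\theta\in\A$ alone does not imply optimality. It also justifies the convention in Remark \ref{remark convention}.

\begin{example}[A foreseeable rise in price]
\label{example}
Let $r=1$ and $c(t,x,\theta)=\log\cosh(\theta-1)$. Let $k_t=\frac32-t$ for $t<1$ and $k_t=1$ for $t\ge1$. Assumptions 1--4 of \cite{Sexton} hold, and
\begin{equation*}
Z^l_t=e^{-t}\big(k_t+\tanh(l-1)\big).
\end{equation*}
For every $l$ this is strictly decreasing in $t$ on $[0,1)$, and positive and strictly decreasing on $[1,\infty)$. Stopping at once is therefore never optimal, so $l_t=-\infty$ and $\widehat\theta=0\in\A$. On the other hand, $Z^l_{1-}<0$ exactly when $l<a$, where $a=1-\operatorname{artanh}\frac12>0$. By (\ref{layers}),
\begin{equation*}
\lim_{s\uparrow1}J\big(a\I_{[s,\infty)}\big)=J(0)+\int_0^aZ^l_{1-}\,dl<J(0).
\end{equation*}
Hence $\widehat\theta$ is not optimal, and by Theorem \ref{theorem main} no control is.

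Now replace $k_t$ by $k_{t-}$ in $J$, with $k_{0-}=k_0$, and leave (\ref{family}) unchanged. Then (\ref{layers}) holds with $Z^l_{t-}$ in place of $Z^l_t$. This is minimised at $t=1$ for $l<a$ and at $t=\infty$ for $l\ge a$. So $a\I_{[1,\infty)}$ is optimal for the modified cost, while the admissible control $\widehat\theta=0$ is not.
\end{example}

\begin{thebibliography}{99}

\bibitem{BK} F.~M. Baldursson and I.~Karatzas. Irreversible investment and industry equilibrium. \emph{Finance Stoch.} 1 (1997), 69--89.

\bibitem{Bank} P.~Bank. Optimal control under a dynamic fuel constraint. \emph{SIAM J. Control Optim.} 44 (2005), 1529--1541.

\bibitem{BB} P.~Bank and D.~Besslich. Modelling information flows by Meyer-$\sigma$-fields in the singular stochastic control problem of irreversible investment. arXiv:1810.08495.

\bibitem{BEK} P.~Bank and N.~El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32 (2004), 1030--1067.

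\bibitem{BF} P.~Bank and H.~F\"ollmer. American options, multi-armed bandits, and optimal consumption plans: a unifying view. In \emph{Paris--Princeton Lectures on Mathematical Finance 2002}, Lecture Notes in Math. 1814, Springer, 2003, 1--42.

\bibitem{BR} P.~Bank and F.~Riedel. Optimal consumption choice with intertemporal substitution. \emph{Ann. Appl. Probab.} 11 (2001), 750--788.

\bibitem{CF} M.~B. Chiarolla and G.~Ferrari. Identifying the free boundary of a stochastic, irreversible investment problem via the Bank--El Karoui representation theorem. arXiv:1108.4886.

\bibitem{DM} C.~Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential}. North-Holland, 1978.

\bibitem{EK} N.~El Karoui. Les aspects probabilistes du contr\^ole stochastique. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX}, Lecture Notes in Math. 876, Springer, 1981, 73--238.

\bibitem{EKK} N.~El Karoui and I.~Karatzas. A new approach to the Skorohod problem, and its applications. \emph{Stochastics Stochastics Rep.} 34 (1991), 57--82.

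\bibitem{FS} G.~Ferrari and T.~N. Sch\"utz. Optimal consumption and portfolio choice with no-borrowing constraint in the Kim--Omberg model: the complete market case. arXiv:2603.02820.

\bibitem{KS} I.~Karatzas and S.~E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22 (1984), 856--877.

\bibitem{KSFin} I.~Karatzas and S.~E. Shreve. \emph{Methods of Mathematical Finance}. Springer, 1998.

\bibitem{LZ} J.~Li and G.~\v{Z}itkovi\'c. Existence, characterization and approximation in the generalized monotone-follower problem. arXiv:1505.02418.

\bibitem{RS} F.~Riedel and X.~Su. On irreversible investment. \emph{Finance Stoch.} 15 (2011), 607--633.

\bibitem{Sexton} J.~Sexton. On the role of Gittins index in singular stochastic control: semi-explicit solutions via the Wiener--Hopf factorisation. arXiv:1401.4109.

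\bibitem{Steg} J.-H. Steg. Irreversible investment in oligopoly. \emph{Finance Stoch.} 16 (2012), 207--224.

\end{thebibliography}

\end{document}
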